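# Stability of the Hessian energy spectrum under a lower Ricci curvature bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuum model of Hessian eigenmaps is the fourth-order operator $\mathcal L$ associated with the energy $\int|\nabla^2f|^2$. We ask whether its spectrum, like that of the Laplacian, is stable when a closed manifold $(M,g)$ is approximated in the Gromov–Hausdorff sense by manifolds of the same dimension with $Ric\ge\kappa-o(1)$. We show that it is stable if and only if $Ric-\kappa g$ has rank at most one at every point. This follows from a complete classification of the failure of strong $L^2$ convergence of Hessians. The limiting energy gains a term $\int A(\nabla f,\nabla f)$, and the tensors that occur are exactly those with $0\le A\le Ric-\kappa g$ and $2A\le(\operatorname{tr}A)g$.

## 1. Introduction

Hessian locally linear embedding [DG03] and several smoothing methods in geometry processing [SJWG20] are built on the energy
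$$\mathscr H_g(f)=\int_M|\nabla^2f|^2\,d{\rm vol}.$$
Chen and Wu [CW23] proved that the usual estimator of $\nabla^2f$ from random samples converges. They also computed the operator associated with $\mathscr H_g$ on a closed manifold,
$$\mathcal L=\Delta^2+Ric\cdot\nabla^2+\tfrac12\nabla S\cdot\nabla ,$$
where $S$ is the scalar curvature. They showed that its spectrum is discrete, examined the Einstein case, and conjectured that its eigenfunctions govern the embedding.

A data manifold is known only up to a small error in its distances. It is therefore natural to ask whether nearby manifolds have nearby $\mathcal L$-spectra, and, if not, how far the eigenvalues can move. For the Laplacian, a lower Ricci bound gives stability, by the theorem of Cheeger and Colding [CC00]. The coefficients of $\mathcal L$ contain the curvature itself, which need not converge.

The closest earlier results concern the convergence of Hessians. Under a lower Ricci bound, Hessians converge weakly and their energy is lower semicontinuous [H15, H18, AH17]. Honda [H17] proved strong $L^2$ convergence of Hessians, and spectral convergence of the connection Laplacian, for noncollapsed sequences with *two-sided* Ricci bounds. His limit spaces may be singular. The Hodge Laplacian on one-forms has recently been studied under a lower bound alone [Pre26], but on exact forms it sees only $\Delta f$.

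Our main contribution is to determine exactly what happens to the Hessian under a lower bound alone when the limit is smooth. The loss of strong convergence is described by a tensor $A$, and Theorem 3.1 lists all tensors that occur. This gives the set of possible limits of each eigenvalue of $\mathcal L$, and a necessary and sufficient condition for stability.

The main difficulty is the inequality $2A\le(\operatorname{tr}A)g$. It says that $A$ is a superposition of orthogonal projections of rank two, which is what conical singularities of codimension two produce. We must prove it for arbitrary sequences, with no structure assumed on their curvature. We do so by deriving an approximate conservation law in harmonic coordinates and following it down to the scale where these coordinates begin to degenerate.

Section 2 fixes the setting. Section 3 states the results and outlines the proof, and Section 4 gives examples. Complete proofs are in the Appendix.

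Symmetric 2-tensors are identified with endomorphisms and ordered as quadratic forms. We write $\operatorname{av}_B$ for the average over $B$. The letters $C,c$ denote positive constants that may change from line to line.

## 2. The Hessian energy along a converging sequence

### 2.1. A fixed manifold

For a bounded measurable symmetric tensor $A\ge0$ on a closed manifold $(M,g)$, put
$$\mathscr H_{g,A}(f)=\int_M\big(|\nabla^2f|^2+A(\nabla f,\nabla f)\big)\,d{\rm vol},\qquad f\in H^2(M).$$
This is the form of $\mathcal L-\operatorname{div}(A\nabla\,\cdot)$. Its eigenvalues are denoted by $\lambda_0(g,A)\le\lambda_1(g,A)\le\cdots$, so that $\lambda_k(g):=\lambda_k(g,0)$ are those of $\mathcal L$. Bochner's formula gives
$$\mathscr H_g(f)=\int_M\big((\Delta f)^2-Ric(\nabla f,\nabla f)\big)\,d{\rm vol}.\tag{2.1}$$

### 2.2. Varying manifolds

**Definition 2.1.** A *$\kappa$-approximation* of $(M^d,g)$ is a sequence of closed connected smooth $d$-manifolds $(M_j,g_j)$ that converges to $M$ in the Gromov–Hausdorff sense and satisfies $Ric(g_j)\ge\kappa_jg_j$ with $\kappa_j\to\kappa$.

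We fix Borel maps $\psi_j:M_j\to M$ realizing the convergence. When $g_j\to g$ uniformly on $M$, we take $\psi_j={\rm id}$. As usual, $f_j\to f$ *in $L^2$* means that $\|f_j-h\circ\psi_j\|_{L^2(M_j)}\to\|f-h\|_{L^2(M)}$ for every continuous $h$.

**Definition 2.2.** The sequence has *defect* $A$ if, for all $f_j\in H^2(M_j)$ and $f\in H^2(M)$ with $f_j\to f$ and $\Delta f_j\to\Delta f$ in $L^2$,
$$(\psi_j)_*\big(|\nabla^2f_j|^2d{\rm vol}\big)\ \rightharpoonup\ \big(|\nabla^2f|^2+A(\nabla f,\nabla f)\big)\,d{\rm vol}.\tag{2.2}$$

Thus zero defect means that strong convergence of Laplacians implies strong convergence of Hessians.

## 3. Classification of defects and spectral stability

**Assumption 3.1.** $(M,g)$ is a closed connected smooth Riemannian manifold of dimension $d\ge2$, and $\kappa\in\mathbb R$ satisfies $P:=Ric-\kappa g\ge0$.

Let $\mathscr A_\kappa$ be the set of measurable symmetric tensors $A$ such that, almost everywhere,
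$$0\le A\le P\qquad\text{and}\qquad 2A\le(\operatorname{tr}A)\,g.\tag{3.1}$$

**Theorem 3.1 (Classification theorem).** *Suppose Assumption 3.1 holds.*

*(i) Every $\kappa$-approximation has a subsequence with a defect $A\in\mathscr A_\kappa$. Along this subsequence, for every $k$,*
$$\lambda_k(g)\le\liminf_j\lambda_k(g_j)\le\limsup_j\lambda_k(g_j)\le\lambda_k(g,A).\tag{3.2}$$

*(ii) Every $A\in\mathscr A_\kappa$ is the defect of a $\kappa$-approximation. The approximation can be chosen to consist of smooth metrics $g_j\to g$ converging uniformly on $M$, with $\lambda_k(g_j)\to\lambda_k(g,A)$ for every $k$.*

The two parts are proved in Appendices C and D. They answer the question of the Introduction.

**Corollary 3.1.** *For each $k$, the set of limit points of $\lambda_k(g_j)$ over all $\kappa$-approximations is exactly $\{\lambda_k(g,A):A\in\mathscr A_\kappa\}$. Moreover, the following are equivalent.*

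*(a) $\lambda_k(g_j)\to\lambda_k(g)$ for every $k$ and every $\kappa$-approximation.*

*(b) Every $\kappa$-approximation has zero defect.*

*(c) $Ric-\kappa g$ has rank at most one at every point.*

*Proof.* If $A\in\mathscr A_\kappa$, then $tA\in\mathscr A_\kappa$ for $t\in[0,1]$, and $\lambda_k(g,tA)$ is continuous in $t$. So the first claim follows from (3.2) and (ii).

By the theorem and Lemma B.3(ii), each of (a) and (b) is equivalent to $\mathscr A_\kappa=\{0\}$. Under (c), a tensor with $0\le A\le P$ has rank at most one, and $2A\le(\operatorname{tr}A)g$ then forces $A=0$. If (c) fails, the two largest eigenvalues of $P$ exceed some $c>0$ on an open set. Let $\Pi$ be the projection onto a measurable choice of two corresponding eigenvectors there, and let $\Pi=0$ elsewhere. Then $0\ne c\Pi\in\mathscr A_\kappa$. ∎

We now compare with existing work. The bounds $0\le A\le P$ are what lower semicontinuity [AH17] and (2.1) suggest. In particular, stability when $P=0$ follows from known results. The new content is the second inequality in (3.1), together with the fact that there is no further constraint. That inequality comes from the following refinement of the Cheeger–Colding Hessian estimate for harmonic splitting maps [CC96].

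**Theorem 3.2.** *Let $(N_j,p_j)$ be complete $d$-manifolds converging to $(\mathbb R^d,0)$ in the pointed Gromov–Hausdorff sense, with $Ric\ge-\varepsilon_j$ and $0<\varepsilon_j\to0$. Let $R=10^5$, and let $u_j:B_R(p_j)\to\mathbb R^d$ be harmonic. Define the matrices*
$$G^{il}=\langle\nabla u_j^i,\nabla u_j^l\rangle,\qquad \mathbf a^{il}=\langle\nabla^2u_j^i,\nabla^2u_j^l\rangle .$$
*If $\int_{B_R(p_j)}|G-I|\le\varepsilon_j$, then for every unit vector $\xi\in\mathbb R^d$,*
$$\int_{B_1(p_j)}\big(2\,\mathbf a(\xi,\xi)-\operatorname{tr}\mathbf a\big)_+\,d{\rm vol}=o(\varepsilon_j).$$

The classical estimate is $\int\operatorname{tr}\mathbf a=O(\varepsilon_j)$. Theorem 3.2 says that, at this order, no coordinate carries more than half of the Hessian energy.

Here is a sketch of the proof. The set where $G$ stays close to $I$ at all scales carries negligible energy. At any other point, $G$ starts to drift, and it does so over very many scales. On those scales the nonnegative matrix $\mathbf m\approx\frac12\Delta G$ nearly satisfies the linearized Bianchi identity $\operatorname{div}(\mathbf m-\frac12\operatorname{tr}\mathbf m\,I)=0$. This yields a monotonicity formula. Integrating it over its center and exchanging the two variables shows that $\mathbf m$ is negligible in $d-2$ directions. The remaining two coordinates are then almost conjugate harmonic functions, so their Hessians have almost equal norms. For part (ii) of Theorem 3.1, we move curvature from the bulk of $M$ onto many short conical ridges of codimension two.

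Several ideas are borrowed. That such a conservation law forces concentration in codimension two is modeled on the generalized varifolds of Ambrosio and Soner [AS97]. The truncation argument is of the type in [BM92]. Curvature on ridges is familiar from polyhedral approximation [CMS84, P03]. The extra term resembles the "strange term" of [CM82], and its lower bound uses the angular estimate for an Aharonov–Bohm flux [LW99].

## 4. Discussion of examples and related questions

**The full range of an eigenvalue.** Suppose $P\in\mathscr A_\kappa$. This holds for surfaces, Einstein manifolds and Kähler manifolds. By (2.1), the largest limiting operator is then $\Delta^2+\kappa\Delta$. If $\ell_k$ are the eigenvalues of $-\Delta$, the possible limits of $\lambda_k(g_j)$ fill the interval
$$[\lambda_k(g),\ \ell_k(\ell_k-\kappa)].$$
For the unit sphere $S^d$, with $\kappa=0$ and $k=1$, this interval is $[d,d^2]$.

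**Stability without the Einstein condition.** Scale the Hopf fibers of the unit $S^3$ by $t>0$. The Ricci eigenvalues are $2t^2$, $4-2t^2$, $4-2t^2$. If $\kappa$ is the least of them, the spectrum of $\mathcal L$ is stable exactly when $t\ge1$. Similarly, the product of a closed hyperbolic surface and a circle is stable for $\kappa=-1$, while $S^2\times S^1$ is unstable for $\kappa=0$.

**The embedding can change.** Take the unit $S^2$ times a circle of radius $3^{-1/4}$, with $\kappa=0$. The coordinates of the sphere have $\mathcal L$-eigenvalue $2$, and those of the circle have eigenvalue $3$. For $A=P$ these values become $4$ and $3$. So the first nonconstant eigenspace of $\mathcal L$ maps onto the sphere, while that of the limiting operator maps onto the circle. The Laplace spectrum converges along the same sequence.

**What is not claimed.** For an arbitrary sequence with defect $A$, we prove the bounds (3.2), not convergence to $\lambda_k(g,A)$. The possible limits are thus determined for each $k$ separately. We leave open whether every joint limit of all eigenvalues comes from a single tensor in $\mathscr A_\kappa$. Singular limits and manifolds with boundary are not treated.

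## 5. Conclusion

A lower Ricci bound stabilizes the spectrum of the Hessian energy precisely when, at every point of the limit, it is attained by at least $d-1$ eigenvalues of the Ricci tensor. In all other cases, curvature can concentrate and add a first-order term to the energy. Conditions (3.1) describe all such terms.

## Appendix A. A summary of the convergence theory

We use the following published facts about complete $d$-manifolds with a uniform lower Ricci bound.

**(F1)** [C97, CC97] If such manifolds converge to a smooth $d$-manifold, their volume measures converge. Their rescalings by factors tending to infinity, centered at points within bounded distance of the base points, converge to $\mathbb R^d$.

**(F2)** [CC00, H15, AH17] Along a $\kappa$-approximation, the Laplace eigenvalues converge. Along a subsequence, orthonormal eigenbases $\phi_{j,k}$ converge uniformly, for each $k$, to an orthonormal eigenbasis $\phi_k$ of $M$. Their gradients are bounded uniformly in $j$, and the inner products of their gradients converge in $L^2$. Likewise, uniformly bounded and uniformly Lipschitz harmonic functions on converging balls subconverge locally uniformly to harmonic functions, and the inner products of their gradients converge locally in $L^2$.

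**(F3)** [Li12, MS95, CC96] On balls of bounded radius we have, with uniform constants, volume doubling, the Cheng–Yau gradient estimate, the mean value inequality for subsolutions, and an $(L^q,L^2)$ Sobolev–Poincaré inequality for some $q=q(d)>2$. Between concentric balls with radii $r$ and a fixed multiple of $r$, there are cutoff functions with $r|\nabla\phi|+r^2|\Delta\phi|\le C$.

**(F4)** [CJN21, Theorem 7.10 and its proof] Suppose $(N_j,p_j)\to(\mathbb R^d,0)$ and $Ric\ge-o(1)$, and fix $r>0$. Let $u_j:B_{5r}(p_j)\to\mathbb R^d$ be harmonic, with $G\le(1+o(1))I$ and $\int(|G-I|+|\nabla^2u_j|^2)\to0$. Then, for large $j$, $u_j$ restricts to a diffeomorphism from $B_r(p_j)$ onto its image.

## Appendix B. Technical lemmas

Fix a $\kappa$-approximation and pass to a subsequence as in (F2). The following construction is standard; compare [HP23].

**Lemma B.1.** *There are smooth maps $\pi_j:M_j\to M$ with $\sup{\rm dist}(\pi_j,\psi_j)\to0$ and the following property. For $f,h\in C^\infty(M)$, the functions $f^j:=f\circ\pi_j$ have uniformly bounded gradients and Laplacians, and*
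$$\Delta f^j\to\Delta f,\qquad\langle\nabla f^j,\nabla h^j\rangle\to\langle\nabla f,\nabla h\rangle\qquad\text{in }L^2.$$

*Proof.* For some $n$, the map $\Phi=(\phi_1,\dots,\phi_n)$ embeds $M$. Let $\pi$ be the nearest point projection onto $\Phi(M)$, followed by $\Phi^{-1}$. For large $j$, put $\pi_j=\pi\circ(\phi_{j,1},\dots,\phi_{j,n})$. The claims follow from the chain rule and (F2). ∎

**Lemma B.2.** *Suppose $\|f_j\|_{L^2}+\mathscr H_{g_j}(f_j)$ is bounded. Then a subsequence converges in $L^2$ to some $f\in H^2(M)$, with $\|\nabla f_j\|_{L^2}\to\|\nabla f\|_{L^2}$. Along it, for any Borel sets $E_j\subset M_j$ with ${\rm vol}(E_j)\to0$,*
$$\liminf_j\int_{M_j\setminus E_j}|\nabla^2f_j|^2\ge\mathscr H_g(f).$$

*Proof.* Since $(\Delta f_j)^2\le d|\nabla^2f_j|^2$, the expansions of $f_j$ in the bases $\phi_{j,k}$ have uniformly small tails. So, along a subsequence, $f_j\to f\in H^2(M)$ and $\Delta f_j\to\Delta f$ weakly. Integration by parts gives $\|\nabla(f_j-h^j)\|_{L^2}\to\|\nabla(f-h)\|_{L^2}$ for all smooth $h$. Approximating $f$ in $H^1$ by smooth functions, we get $\langle\nabla f_j,\nabla h^j\rangle\to\langle\nabla f,\nabla h\rangle$ in $L^2$.

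Every smooth symmetric tensor $T$ is a finite sum of terms $\chi\,dh\otimes dh$. Let $T^j$ be the corresponding sum of the terms $\chi^jdh^j\otimes dh^j$. These tensors are uniformly bounded, and $\|T^j\|_{L^2}\to\|T\|_{L^2}$. The identity
$$\int\chi\,\nabla^2f(\nabla h,\nabla h)=\int\Big(\tfrac12|\nabla h|^2\operatorname{div}(\chi\nabla f)-\langle\nabla f,\nabla h\rangle\operatorname{div}(\chi\nabla h)\Big)$$
shows that $\int\langle\nabla^2f_j,T^j\rangle\to\int\langle\nabla^2f,T\rangle$. Removing $E_j$ does not change this limit. Hence the liminf is at least $2\int\langle\nabla^2f,T\rangle-\|T\|^2_{L^2}$. Now let $T\to\nabla^2f$ in $L^2$. ∎

When $g_j\to g$ uniformly on $M$, the convergence of norms in Lemma B.2 gives $df_j\to df$ strongly in $L^2$.

**Lemma B.3.** *(i) If $A_n\ge0$ are uniformly bounded and $A_n\to A$ in $L^1$, then $\lambda_k(g,A_n)\to\lambda_k(g,A)$.*

*(ii) If $\mathscr H_{g,A'}\le\mathscr H_{g,A}$ and the two forms have the same eigenvalues, then $A'=A$ almost everywhere.*

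*Proof.* (i) Since $H^2\subset W^{1,q}$ for some $q>2$, the forms differ by $o(1)\|f\|_{H^2}^2$. Apply the min–max principle.

(ii) Let $e_k$ be an orthonormal eigenbasis for $\mathscr H_{g,A}$. Then $\mathscr H_{g,A'}(e_k)\le\lambda_k(g,A')$. By induction on $k$ and the Rayleigh principle, $e_k$ is a $k$-th eigenfunction of $\mathscr H_{g,A'}$. So the forms agree. Evaluate their difference on $\chi\cos(th)$ and $\chi\sin(th)$, add, divide by $t^2$, and let $t\to\infty$. This gives $\int\chi^2(A-A')(\nabla h,\nabla h)=0$ for all smooth $\chi,h$. ∎

## Appendix C. Proof of the main theorem: the constraints

Steps 1–5 prove Theorem 3.2, and Section C.6 deduces Theorem 3.1(i). In Steps 1–5 we drop the index $j$ and assume it is large. Constants depend only on $d$, and $o(1)$ is uniform in all centers and radii.

### C.1. Step 1: Oscillation of the Gram matrix

Put
$$\mathbf m=\tfrac12\Delta G+\varepsilon(G+I),\qquad\mu=\operatorname{tr}\mathbf m\,d{\rm vol},\qquad\nu=\big(2\mathbf a(\xi,\xi)-\operatorname{tr}\mathbf a\big)_+d{\rm vol}.$$
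Bochner's formula gives $\mathbf m\ge\mathbf a+\varepsilon I$. In particular, $\nu\le\mu$.

For unit vectors $e$, apply the mean value inequality first to $G(e,e)$ and then to $(G(e,e)-1)_++\varepsilon$. Also integrate $\Delta(G-I)$ against a cutoff function. We obtain
$$G\le(1+C\varepsilon)I\ \text{ on }B_{R/2}(p),\qquad\mu(B_{R/2}(p))\le C\varepsilon .\tag{C.1}$$
Hence $|\Delta G|+|\nabla G|^2\le C\operatorname{tr}\mathbf m$ on that ball. By (F4), $u$ is a chart on $U=B_{R/10}(p)$. In particular, $U$ is orientable, and the Jacobian of $u$ is $J=\sqrt{\det G}$.

Below, all centers lie in $B_{100}(p)$ and all radii are at most $1000$. Thus ${\rm vol}\,B_r(x)$ is comparable to $r^d$. Define
$$G_{x,r}=\operatorname{av}_{B_r(x)}G,\qquad\omega(x,r)=\operatorname{av}_{B_r(x)}|G-G_{x,r}|+\varepsilon r^2,\qquad\theta(x,r)=r^{2-d}\mu(B_r(x)).$$
If $B_s(y)\subset B_r(x)$ and $s$ is comparable to $r$, then $\omega(y,s)\le C\omega(x,r)$. Let
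$$\delta=\sup\omega,\qquad\tau=\delta^\gamma,\qquad\gamma=\frac{q-2}{2(q-1)}\in(0,\tfrac12).$$

**Lemma C.1.** *We have $\delta\to0$, and hence $\varepsilon\le\delta\le\tau^2$. There is $c_0\in(0,\frac12)$ such that, for $r\le500$,*
$$\theta(x,r)\le C\omega(x,2r),\tag{C.2}$$
$$\omega(x,c_0r)\le\tfrac12\omega(x,r)+C\theta(x,r),\tag{C.3}$$
$$\operatorname{av}_{B_r(x)}|G-G_{x,r}|^2\le C\tau\,\omega(x,2r).\tag{C.4}$$

*Proof.* Consider a sequence of centers $x$ and radii $r$. If the radii stay away from zero, then $\omega(x,r)=O(\varepsilon)$. If they tend to zero, rescale by $1/r$. By (F1) and (F2), the maps $(u-u(x))/r$ subconverge to a Lipschitz harmonic map on $\mathbb R^d$, which is affine. So $G$ converges to a constant in $L^1$, and $\omega(x,r)\to0$. This proves $\delta\to0$.

For (C.2), integrate $\Delta(G-G_{x,2r})$ against a cutoff function.

For (C.3), let $B=B_r(x)$ and write $G=G_1+G_2$, where $G_1$ is harmonic in $B$ and $G_2\in H^1_0(B)$. The solution $t\in H^1_0(B)$ of $-\Delta t=1$ is at most $Cr^2$. This follows from Laplacian comparison, using a radial barrier centered at distance $2r$ from $x$. By duality, $\operatorname{av}_B|G_2|\le C\theta(x,r)$. By (F3), $r|\nabla G_1|\le C(\omega+\theta)(x,r)$ on $B_{r/2}(x)$. Therefore
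$$\omega(x,c_0r)\le Cc_0\,\omega(x,r)+Cc_0^{-d}\,\theta(x,r),$$
and we take $c_0$ small.

For (C.4), the Sobolev–Poincaré inequality and (C.2) bound the averaged $L^q$ norm of $G-G_{x,r}$ by $C\omega(x,2r)^{1/2}$. Its averaged $L^1$ norm is at most $C\omega(x,2r)$. By interpolation, the left side of (C.4) is at most $C\omega(x,2r)^{1+\gamma}$. ∎

For $0\le r\le1$, put
$$\Sigma(x,r)=\int_r^1\omega(x,s)\,\frac{ds}s .$$
Call $(x,r)$ *tame* if $r>0$ and $\Sigma(x,r)\le K\tau$. Only finitely many values of $K$, each depending only on $d$, will occur. If $(x,r)$ is tame and ${\rm dist}(x,y)\le10r$, then $(y,r/100)$ is tame with a larger $K$. Indeed, $\omega(y,s)\le C\omega(x,11s)$ for $s\ge r$, and a bounded range of scales contributes $O(\delta)$.

Given a center $x$, we write $z=u(y)-u(x)$ and $\hat z=z/|z|$ for $y\in U$. By (C.1), $|z|\le2\,{\rm dist}(x,y)$.

**Lemma C.2.** *If $(x,r)$ is tame and $r\le s\le100$, then*
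$$|G_{x,s}-I|\le C\tau,\qquad\{y\in U:|z|\le s\}\subset \overline{B_{2s}(x)},\qquad\mu\{y\in U:|z|\le s\}\le Cs^{d-2}\omega(x,6s).$$

*Proof.* The first bound follows by telescoping the averages over dyadic radii up to scale one.

For the inclusion, it suffices to show that $|z|\ge t/2$ whenever $t={\rm dist}(x,y)\ge r$. Suppose this fails along a sequence. If $t\to0$, rescale by $1/t$. The limit of $u$ is affine, and its Gram matrix is $I$ by the first bound, so it is an isometry. If $t$ stays away from zero, the unrescaled limit is harmonic with Gram matrix $I$. By Bochner's formula it is again an affine isometry. Both cases contradict $|z|<t/2$.

The last bound follows from the inclusion and (C.2). ∎

### C.2. Step 2: An approximate conservation law

**Lemma C.3.** *Let $(x,r)$ be tame and $r\le s\le10$. Let $X(z)$ be a smooth vector field supported in $\{|z|\le s\}$, with $|\partial X|+s^2|\partial^3X|\le1$. Then*
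$$\Big|\int_U\mathbf m^{il}\big(\partial_iX_l-\tfrac12\delta_{il}\operatorname{div}X\big)\,d{\rm vol}\Big|\le Cs^{d-2}\big(\tau\,\omega(x,6s)+\varepsilon s^2\big).$$

*Proof.* By Lemma C.2, the integrand has compact support in $B=B_{3s}(x)$. Put $\bar G=G_{x,3s}=I+O(\tau)$ and $h=G-\bar G$. Replacing $\mathbf m$ by $\frac12\Delta h$ costs $C\varepsilon s^d$.

Since $u$ is harmonic, $\Delta=G^{il}\partial_i\partial_l$ in the coordinates $z$. Integrate by parts twice and let $Z=\sum_i\partial_i^2X$. The integral becomes
$$\tfrac12\int_B\big(h^{il}-\tfrac12\operatorname{tr}h\,\delta^{il}\big)\partial_iZ_l\,d{\rm vol}+O(\mathcal E),\qquad\mathcal E=s^{-2}\int_B\big(\tau|h|+|h|^2\big).$$

We have $\int G^{il}\partial_iZ_l\,d{\rm vol}=0$ because $u$ is harmonic. We also have $\int J\,\partial_iZ_l\,d{\rm vol}=0$ for all $i,l$, because $J\,d{\rm vol}=dz$. So the matrix $G-\bar G\,J/\sqrt{\det\bar G}$ integrates to zero against $\partial Z$. By Taylor expansion and the boundedness of $G$, this matrix equals
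$$h-\tfrac12\operatorname{tr}h\,I+O(\tau|h|+|h|^2).$$
Hence the main term is also $O(\mathcal E)$. Finally, $\mathcal E\le Cs^{d-2}\tau\,\omega(x,6s)$ by (C.4). ∎

### C.3. Step 3: The monotonicity formula

In this step $d\ge3$. For tame $(x,r)$, let
$$D(x,r)=\{y\in U:r\le|z|\le1\},\qquad H(x,r)=\int_{D(x,r)}|z|^{2-d}\,\hat z\otimes\hat z\,d\mu(y).$$
Summing the last bound of Lemma C.2 over dyadic scales gives $\operatorname{tr}H\le C\tau$.

**Lemma C.4.** *For tame $(x,r)$,*
$$\int_{D(x,r)}|z|^{2-d}\,\mathbf m_y(\hat z,\hat z)\,d{\rm vol}(y)\le C\tau^2,\tag{C.5}$$
$$(d-2)H(x,r)\le\big(\operatorname{tr}H(x,r)+C\tau^{3/2}\big)I.\tag{C.6}$$
*Moreover, $|H(x',r)-H(x,r)|\le C\tau^2$ for $x'\in B_{10r}(x)$.*

*Proof.* Take $X=\phi(|z|)|z|^{2-d}Tz$, where $T$ is a symmetric matrix of operator norm at most one. Here $\phi=1$ on $[r,1]$, $\phi=0$ outside $[r/2,2]$, and $|\phi^{(n)}(t)|\le Ct^{-n}$ for $n\le3$.

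Split $X$ into dyadic pieces and apply Lemma C.3 to each, using that $(x,r/100)$ is tame. The errors add up to
$$C\sum_s\big(\tau\,\omega(x,6s)+\varepsilon s^2\big)\le C\tau^2.$$
The two regions where $\phi$ varies contribute $O(\delta)$ by Lemma C.2. Therefore
$$\int_{D(x,r)}|z|^{2-d}\Big[\langle\mathbf m,T\rangle-(d-2)\mathbf m(\hat z,T\hat z)-\tfrac12\operatorname{tr}\mathbf m\,\big(\operatorname{tr}T-(d-2)T(\hat z,\hat z)\big)\Big]d{\rm vol}=O(\tau^2).$$
For $T=I$ the bracket equals $-(d-2)\mathbf m(\hat z,\hat z)$, which proves (C.5). For $T=e\otimes e$ with $|e|=1$, discard the term $\mathbf m(e,e)\ge0$ to get
$$(d-2)H(e,e)-\operatorname{tr}H\le C\tau^2+C\int_{D(x,r)}|z|^{2-d}|\mathbf m(\hat z,e)|\,d{\rm vol}.$$
By the Cauchy–Schwarz inequality, (C.5) and $\operatorname{tr}H\le C\tau$, the last integral is at most $C\tau^{3/2}$. This proves (C.6).

For the last claim, note that $|u(x')-u(x)|\le20r$. Points with $|z|\le100r$ or $|z|\ge\frac12$ contribute $O(\delta)$ to either matrix. At the remaining points the two kernels differ by at most $Cr|z|^{1-d}$. By Lemma C.2, this difference integrates to $O(\delta)$. ∎

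We now exchange the two variables in (C.5). Fix $K_0$ such that $\Sigma(x,r)\le\tau$ and ${\rm dist}(x,x')\le10r$ imply $\Sigma(x',r)\le K_0\tau$. For $x\in B_{20}(p)$, define
$$F(x)=\frac1\tau\int_{\{y\in U:\ 0<|z|\le1,\ \Sigma(x,|z|)\le K_0\tau\}}|z|^{2-d}\,\mathbf m_x(\hat z,\hat z)\,d\mu(y).$$
Here $\mathbf m$ is evaluated at the center $x$.

If $y$ contributes to $F(x)$, then ${\rm dist}(x,y)\le2|z|$ by Lemma C.2. So $y\in B_{23}(p)$ and $(y,|z|)$ is tame. For fixed $y$, the relevant points $x$ therefore lie in the increasing union of the sets $D(y,r)$ with $(y,r)$ tame. Tonelli's theorem, (C.5) and (C.1) give
$$\int_{B_{20}(p)}F\,d{\rm vol}\le C\tau\,\mu(B_{23}(p))\le C\tau\varepsilon .\tag{C.7}$$
When $d=2$, we set $F=0$.

### C.4. Step 4: Reduction to two dimensions

Let $\Omega=\{x\in B_1(p):\Sigma(x,0)>\tau\}$. For a subspace $V\subset\mathbb R^d$, write $\operatorname{tr}_V$ for the trace over $V$.

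**Lemma C.5.** *For each $x\in\Omega$ there are $r\in(0,1]$ and a subspace $V$ of dimension $d-2$ such that $\Sigma(x,r)\le\tau$ and*
$$\omega(x,100r)\le C\theta(x,r),\qquad\operatorname{tr}_V\mathbf m\le CF+C\tau\operatorname{tr}\mathbf m\quad\text{on }B_{10r}(x).$$

*Proof.* Choose $r_1<r_0$ with $\Sigma(x,r_0)=\tau/2$ and $\Sigma(x,r_1)=\tau$. Integrate (C.3) against $ds/s$ over each of $[r_1,r_0]$ and $[r_0,1]$. Multiplying the radius by a fixed factor changes an integral of $\omega$ by $O(\delta)=o(\tau)$. Hence
$$\int_{r_1}^{r_0}\theta(x,s)\frac{ds}s\ge c\tau,\qquad\int_{r_0}^1\theta(x,s)\frac{ds}s\ge c\tau,\qquad\int_{r_1}^{r_0}\omega(x,100s)\frac{ds}s\le\tau .$$
The first and third inequalities give some $r\in[r_1,r_0]$ with $\omega(x,100r)\le C\theta(x,r)$. If $d=2$, take $V=0$.

Let $d\ge3$. The second inequality, the bound $|z|\le2\,{\rm dist}(x,y)$ and Lemma C.2 give
$$c\tau\le\int_{B_1(x)}\max\big(r,{\rm dist}(x,y)\big)^{2-d}d\mu(y)\le C\operatorname{tr}H(x,r)+C\delta .$$
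So $\operatorname{tr}H\ge c\tau$. Let $h_1\ge\dots\ge h_d\ge0$ be the eigenvalues of $H=H(x,r)$. By (C.6),
$$3h_{d-2}\ge\operatorname{tr}H-(d-3)h_1\ge\frac{\operatorname{tr}H}{d-2}-C\tau^{3/2}\ge c\tau .$$
Let $V$ be spanned by the first $d-2$ eigenvectors. For $x'\in B_{10r}(x)$, the definition of $F$ and Lemma C.4 give
$$\tau F(x')\ge\langle\mathbf m_{x'},H(x',r)\rangle\ge c\tau\operatorname{tr}_V\mathbf m_{x'}-C\tau^2\operatorname{tr}\mathbf m_{x'}.\qquad∎$$

**Lemma C.6.** *Let $x,r$ be as in Lemma C.5, and put $\mathfrak M=\mu(B_r(x))$. Then $\mu(B_{50r}(x))\le C\mathfrak M$. If moreover $\int_{B_{10r}(x)}F\le\sqrt\tau\,\mathfrak M$, then $\nu(B_{5r}(x))=o(1)\,\mathfrak M$.*

*Proof.* All balls are centered at $x$. The first claim follows from (C.2) and Lemma C.5.

Choose an orthonormal basis $e_1,\dots,e_d$ such that $e_3,\dots,e_d$ span $V$ and $e_1\perp\xi$. Put $v^i=e_i\cdot G_{x,10r}^{-1/2}u$. Let $G'$ and $\mathbf m'$ be the correspondingly transformed matrices. Then $|\nabla v^i|\le1+C\tau$. By (C.4) and Lemma C.5,
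$$r^{-2}\int_{B_{10r}}|G'-I|^2=o(\mathfrak M),\qquad\int_{B_{10r}}|\nabla^2v^l|^2\le\int_{B_{10r}}\mathbf m'^{\,ll}=o(\mathfrak M)\quad(l\ge3).\tag{C.8}$$

Since $\mathbf m'\ge c\varepsilon I$, we have $|\Delta G'^{\,il}|\le C(\operatorname{tr}\mathbf m\cdot\mathbf m'^{\,ll})^{1/2}$. For $l\ge3$, this has integral $o(\mathfrak M)$ over $B_{10r}$. For $i\ne l$ and $l\ge3$, Caccioppoli's inequality now gives
$$\int_{B_{7r}}|\nabla G'^{\,il}|^2\le C\int_{B_{10r}}\Big(|G'^{\,il}||\Delta G'^{\,il}|+r^{-2}|G'^{\,il}|^2\Big)=o(\mathfrak M).\tag{C.9}$$

Let $W=\pm*(dv^1\wedge dv^3\wedge\dots\wedge dv^d)$, with the sign chosen so that $\langle W,dv^2\rangle=\sqrt{\det G'}$. The one-form $Y=dv^2-W$ is coclosed and bounded. It satisfies $\langle Y,dv^i\rangle=G'^{\,2i}-\delta^{2i}\sqrt{\det G'}$, and hence $|Y|\le C|G'-I|$.

The fields $\nabla v^i$ are divergence free. So the codifferential of $dv^1\wedge dv^3\wedge\dots\wedge dv^d$ is a signed sum of their Lie brackets, wedged with the remaining factors. Each such bracket has an index $l\ge3$, and
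$$[\nabla v^i,\nabla v^l]=2\nabla^2v^l(\nabla v^i)-\nabla G'^{\,il}.$$
By (C.8) and (C.9), $\int_{B_{7r}}|dY|^2=o(\mathfrak M)$. Bochner's formula for one-forms, applied to $Y$ times a cutoff function, yields
$$\int_{B_{5r}}|\nabla Y|^2\le C\int_{B_{7r}}\big(|dY|^2+r^{-2}|Y|^2\big)=o(\mathfrak M).$$

Put $E=|\nabla Y|+\sum_{l\ge3}|\nabla^2v^l|+\tau|\nabla^2u|$. Then $\int_{B_{5r}}E^2=o(\mathfrak M)$. Differentiating $dv^2=W+Y$, and using $e_1\perp\xi$, we find
$$|\nabla^2v^2|\le|\nabla^2v^1|+CE,\qquad|\nabla^2(\xi\cdot u)|\le|\nabla^2v^2|+CE.$$
Consequently,
$$2\mathbf a(\xi,\xi)\le|\nabla^2v^1|^2+|\nabla^2v^2|^2+CE\big(|\nabla^2u|+E\big)\le\operatorname{tr}\mathbf a+CE\big(|\nabla^2u|+E\big).$$
Integrate over $B_{5r}$ and use $\int_{B_{5r}}|\nabla^2u|^2\le C\mathfrak M$. ∎

### C.5. Step 5: Proof of Theorem 3.2

Let $x\in\Omega$, with its radius $r$. If the condition on $F$ in Lemma C.6 holds, put $B=B_r(x)$. Otherwise put $B=B_{10r}(x)$, and note that $\nu(5B)\le C\mathfrak M\le C\tau^{-1/2}\int_BF$. In both cases
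$$\nu(5B)\le o(1)\,\mu(B)+C\tau^{-1/2}\int_BF .$$
By the Vitali covering lemma, some disjoint family of these balls has fivefold enlargements covering $\Omega$. Summing, and using (C.1) and (C.7), we get $\nu(\Omega)=o(\varepsilon)$.

On $B_1(p)\setminus\Omega$ every radius is tame, so $|G-I|\le C_1\tau$ there by Lemma C.2. The Koszul formula expresses $\nabla^2u^i(\nabla u^l,\nabla u^n)$ through first derivatives of $G$. Hence $\operatorname{tr}\mathbf a\le C|\nabla G|^2$ on this set.

Choose a smooth convex function $\Psi$ with $\Psi(0)=0$, $|\Psi'|\le C\tau$, and $\Psi''\ge1$ on $[-C_1\tau,C_1\tau]$. Let $\phi$ be a cutoff function for $B_1(p)\subset B_2(p)$. For each entry $h$ of $G-I$,
$$\int\phi\,\Psi''(h)|\nabla h|^2=\int\big(\Psi(h)\Delta\phi-\phi\,\Psi'(h)\Delta h\big)\le C\tau\varepsilon .$$
Thus $\nu(B_1(p)\setminus\Omega)\le C\tau\varepsilon=o(\varepsilon)$. ∎

### C.6. Completing the proof of Theorem 3.1(i)

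*Existence of the defect.* Put $P_j=Ric(g_j)-\kappa_jg_j\ge0$. For smooth $\chi,f$ on $M$, Bochner's formula gives
$$\int\chi^j\big(|\nabla^2f^j|^2+P_j(\nabla f^j,\nabla f^j)\big)=\int\Big(\big(\tfrac12\Delta\chi^j-\kappa_j\chi^j\big)|\nabla f^j|^2+\Delta f^j\operatorname{div}(\chi^j\nabla f^j)\Big).$$
By Lemma B.1, this converges to
$$\int_M\chi\big(|\nabla^2f|^2+P(\nabla f,\nabla f)\big).\tag{C.10}$$

The functionals $T\mapsto\int_{M_j}\langle P_j,\pi_j^*T\rangle$ are nonnegative tensor-valued measures on $M$. Take for $f$ the components of an embedding of $M$. Then (C.10) shows that these measures have bounded mass, and that any subsequential limit has a bounded density $Q\ge0$.

Fix such a subsequence and put $A=P-Q\le P$. Subtracting from (C.10) gives (2.2) for $f_j=f^j$. For general $f_j\to f$ as in Definition 2.2 and smooth $h$, formula (2.1) gives
$$\limsup_j\|\nabla^2(f_j-h^j)\|_{L^2}\le C\|f-h\|_{H^2}.$$
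So (2.2) holds in general.

*The pointwise constraints.* Let $p$ be a Lebesgue point of $A$. Choose $x^1,\dots,x^d\in C^\infty(M)$, harmonic on a small ball around $p$, whose gradients at $p$ are orthonormal and whose Hessians at $p$ vanish. To see that such functions exist, solve the Dirichlet problem on shrinking balls, with Euclidean harmonic polynomials of degree at most two as data. After rescaling, the induced map to trace-free 2-jets at $p$ tends to the identity, so it is onto.

Fix a bump function $\zeta\ge0$ supported away from that ball. Solve
$$\Delta u^i_j=(\Delta x^i)^j-c^i_j\,\zeta^j\quad\text{on }M_j,$$
where $c^i_j\to0$ makes the right side have mean zero, and $u_j^i$ has the same mean as $(x^i)^j$. By Lemma B.1 and the uniform spectral gap, $u^i_j\to x^i$ and $\Delta u^i_j\to\Delta x^i$ in $L^2$. Moreover, $u_j$ is harmonic on a ball of fixed radius around points $p_j\to p$.

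For small fixed $\rho$, the convergence of gradients and (2.2) give
$$\lim_j\int_{B_{R\rho}(p_j)}|G-I|\le C\rho^{d+2},\qquad\lim_j\operatorname{av}_{B_\rho(p_j)}\mathbf a=A(p)+o_{\rho\to0}(1).$$
Since $\mathbf a\ge0$, we have $A(p)\ge0$.

Now let $\rho=\rho_j\to0$ slowly, and divide both distances and $u_j$ by $\rho_j$. By (F1), Theorem 3.2 applies with $\varepsilon_j=C\rho_j^2$. The rescaled matrix $\mathbf a$ has average $\rho_j^2(A(p)+o(1))$ on the unit ball. Hence $2A(p)(\xi,\xi)\le\operatorname{tr}A(p)$ for every unit $\xi$. So $A\in\mathscr A_\kappa$.

*The eigenvalues.* Pull back a $(k+1)$-dimensional space of smooth functions by $\pi_j$. Then (2.2) and the min–max principle give the upper bound in (3.2). By Lemma B.2, the first $k+1$ eigenfunctions of $\mathscr H_{g_j}$ subconverge to an orthonormal family. Lower semicontinuity on their span gives the lower bound. ∎

## Appendix D. Proof of the main theorem: the construction

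Call a continuous tensor *simple* if its eigenvalues at each point are $\alpha,\alpha,0,\dots,0$ for some $\alpha\ge0$.

**Lemma D.1.** *Let $g$ be any smooth metric on $M$, and let $A$ be simple. There are smooth metrics $g_j\to g$, converging uniformly, such that*
$$Ric(g_j)\ge Ric(g)-A-o(1)g\qquad\text{and}\qquad\liminf_j\lambda_k(g_j,B_j)\ge\lambda_k(g,A+B)$$
*for every $k$, whenever continuous tensors $B_j\ge0$ converge uniformly to $B$.*

We prove this in Steps 1–3. We use parameters $\eta$, $\Lambda$, $L$, $\rho_*$, chosen in this order. Here $\eta$ and $\rho_*\le1/L$ are small, while $\Lambda$ and $L$ are large. The sequence $g_j$ is obtained by letting $\eta=\eta_j\to0$. Constants $C$ depend on $g$ and $A$, and constants $C_\eta$ may also depend on $\eta$.

### D.1. Step 1: The metric

At $p\in M$, write $A(p)=\alpha\Pi$, where $\Pi$ is an orthogonal projection of rank two. Take Fermi coordinates $(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$ around a small piece of $\exp_p(\ker\Pi)$. The coefficients of $g$ are bounded in $C^2$, uniformly in $p$. Along $\{y=0\}$ we have $g=dy^2+g'(z)$, where $g'(z)$ is a metric in the $z$ variables and $g'(0)=I$. Write $y=re^{i\vartheta}$. When $d=2$, the variable $z$ is absent.

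By Vitali's covering theorem, finitely many disjoint cylinders $\{r\le\rho,\ |z|\le L\rho\}$ cover all of $M$ except a set of volume at most $\eta$. Each has its own center $p$ and its own radius $\rho\le\rho_*$. We change $g$ only inside the cylinders with $\alpha>0$.

Fix smooth functions with values in $[0,1]$ as follows:

- $q(s)=1-3\eta$ for $s\le\eta$, $q(s)=0$ for $s\ge1-\eta$, and $0\le-q'(s)\le2s$;
- $\chi(s)=1$ for $s\le1-2\eta$, and $\chi(s)=0$ for $s\ge1-\eta$;
- $\beta$ is nondecreasing, equals $0$ on $[0,1]$, and equals $1$ on $[2,\infty)$.

Put $b=\frac12(1-3\eta)\alpha\rho^2$. Choose $\sigma>0$ so small that
$$b\log\frac{\eta\rho}{2\sigma}\ge\frac1\eta .\tag{D.1}$$
Define
$$N=1-\alpha\rho^2\,\chi\Big(\frac{|z|}{L\rho}\Big)\,q\Big(\frac r\rho\Big)\,\beta\Big(\frac r\sigma\Big),\qquad h=(N^{-1}-1)\,dr^2,\qquad\hat g=g+h .$$

Let $\chi_1\ge0$ be a cutoff function of $(y/\rho,z/(L\rho))$, depending only on $\eta$. It is compactly supported inside the cylinder and equals one on $\operatorname{supp}h$. The new metric is
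$$\tilde g=e^{2w}\hat g,\qquad w=-\frac{\Lambda\rho}L\,\chi_1\,r_\sigma,\qquad r_\sigma=\sqrt{r^2+\sigma^2}.$$
It is smooth, and $|\tilde g-g|\le\eta$ when $\rho_*$ is small.

### D.2. Step 2: The Ricci curvature

The surface metric $\gamma_z=dr^2/N+r^2d\vartheta^2$ has Gauss curvature $-\partial_rN/(2r)$. This is at least $-\alpha$, by the conditions on $q$ and $\beta$.

On the slice $z=z_0$, we compare $\hat g$ with the product metric $g^0=\gamma_{z_0}+g'(z_0)$, whose second factor has constant coefficients. On this slice, $|\hat g-g^0|\le Cr$. For $m+n\le2$,
$$|\partial_y^m\partial_z^nh|\le C_\eta\,\rho^2r^{-m}(L\rho)^{-n}.$$
In coordinates, the Ricci tensor is linear in the second derivatives of the metric and quadratic in the first, with coefficients depending smoothly on the metric. Insert $\hat g=g+h$ and sort the terms on $\operatorname{supp}h$.

- Terms with derivatives of $g$ only give $Ric(g)$, up to $C_\eta\rho^2$.
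- Terms with $y$-derivatives of $h$ only give $Ric(g^0)$, up to $C_\eta\rho^2/r$.
- Products of $\partial g$ and $\partial_yh$ are at most $C_\eta\rho^2/r$.
- Terms containing a $z$-derivative of $h$ are at most $C_\eta\rho/(Lr)$.

We have $\rho\le1/L$, and $r\ge\sigma$ on $\operatorname{supp}h$. Hence
$$Ric(\hat g)\ge Ric(g)-\alpha\,dy^2-\frac{C_\eta\,\rho}{L\,r_\sigma}\,\mathbf 1_{\operatorname{supp}h}\;g .\tag{D.2}$$

The conformal factor removes the singular error. With derivatives taken in $\hat g$,
$$Ric(\tilde g)=Ric(\hat g)-(d-2)(\nabla^2w-dw\otimes dw)-\big(\Delta w+(d-2)|dw|^2\big)\hat g .$$
We have
$$|\partial w|\le C_\eta\Lambda\rho/L,\qquad-\partial^2w=\frac{\Lambda\rho}L\,\chi_1\,\partial^2r_\sigma+O(C_\eta\Lambda/L).$$
The matrix $\partial^2r_\sigma$ is nonnegative, with trace at least $1/r_\sigma$. The Christoffel symbols of $\hat g$ are at most $C_\eta(1+\mathbf 1_{\operatorname{supp}h}\,\rho^2/r_\sigma)$. Thus, for small $\rho_*$,
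$$Ric(\tilde g)\ge Ric(\hat g)+\Big(\frac{c\Lambda\rho}{L\,r_\sigma}\chi_1-\frac{C_\eta\Lambda}L\Big)g .$$

Choose $\Lambda$ so that the positive term absorbs the last term of (D.2). Next choose $L$ with $C_\eta\Lambda/L\le\eta$. Finally, $|\alpha\,dy^2-A|\le\eta$ on the cylinder when $\rho_*$ is small. We conclude that
$$Ric(\tilde g)\ge Ric(g)-A-2\eta g\quad\text{on }M.$$

### D.3. Step 3: The energy near the ridges

Fix a slice with $|z|\le(1-2\eta)L\rho$, and write $\gamma=\gamma_z$. Consider the neck and the outer annulus
$$\mathcal N=\{2\sigma\le r\le\eta\rho\},\qquad\mathcal O=\{\eta\rho\le r\le\rho\}.$$
For a smooth function $f$, put $\zeta=\sqrt N\,\partial_rf+ir^{-1}\partial_\vartheta f$. Then $|\zeta|=|\nabla_\gamma f|$ and
$$|\nabla_\gamma^2f|^2=N|\partial_r\zeta|^2+r^{-2}\big|\partial_\vartheta\zeta+i\sqrt N\zeta\big|^2 .$$
On $\mathcal N$ we have $N=1-2b$, so ${\rm dist}(\sqrt N,\mathbb Z)\ge b$. Fourier expansion in $\vartheta$ gives
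$$e:=\int_{\mathcal N}\big(|\partial_r\zeta|^2+b^2r^{-2}|\zeta|^2\big)dy\le\frac1{1-2b}\int_{\mathcal N}|\nabla^2_\gamma f|^2dy .$$

Let $I(r)=\int_0^{2\pi}|\zeta|^2d\vartheta$. By (D.1), some $r_1\in[2\sigma,\eta\rho]$ has $bI(r_1)\le\eta e$. Integrate $I'$ starting from $r_1$. On the neck, use $2br^{-1}|\zeta||\partial_r\zeta|\le|\partial_r\zeta|^2+b^2r^{-2}|\zeta|^2$. For $r\in[\eta\rho,\rho]$, we obtain
$$bI(r)\le(1+\eta)e+\frac{2b}{\eta\rho}\int_{\mathcal O}|\zeta||\partial_r\zeta|\,dy .$$
Multiply by $2r/\rho^2$ and integrate over $[\eta\rho,\rho]$. For small $\rho_*$, this gives
$$(1-3\eta)\,\alpha\int_{\mathcal O}|\nabla_\gamma f|^2dy\le(1+2\eta)\int_{\mathcal N}|\nabla_\gamma^2f|^2dy+\eta\int_{\mathcal O}\big(|\nabla_\gamma f|^2+|\nabla^2_\gamma f|^2\big)dy.\tag{D.3}$$

On the part $r\ge2\sigma$ of the slice, and for small $\rho_*$, the bounds of Step 2 give
$$|\tilde g-g^0|\le Cr,\qquad|\partial\tilde g-\partial g^0|\le C,\qquad r|\partial g^0|\le1.$$
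So the Christoffel symbols of $\tilde g$ and $g^0$ differ by at most $C$, independently of $\eta$. It follows that
$$|\nabla^2_\gamma f|\le(1+\eta)|\nabla^2_{\tilde g}f|+C|df|.$$
We also have $\alpha|\nabla_\gamma f|^2\ge A(\nabla f,\nabla f)-C\eta|df|^2$.

Integrate (D.3) in $z$ and sum over the cylinders. Let $E$ be the union of the necks. Let $E'$ be the complement of the union of the outer annuli and the cylinders with $\alpha=0$. Then $E\subset E'$ up to a null set, ${\rm vol}(E')\le C\eta$, and
$$\int_MA(\nabla f,\nabla f)\le\int_E|\nabla^2_{\tilde g}f|^2+C\int_{E'}|df|^2+C\eta\Big(\mathscr H_{\tilde g}(f)+\int_M|df|^2\Big).\tag{D.4}$$

Now let $g_j$ be the metric $\tilde g$ for $\eta=\eta_j\to0$. These metrics have a uniform lower Ricci bound, so Lemma B.2 applies. Suppose smooth functions $f_j$ converge to $f$ in $L^2$, with $\mathscr H_{g_j}(f_j)$ bounded. Then $df_j\to df$ strongly, so the error terms in (D.4) tend to zero.

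By (D.4), the necks carry energy at least $\int A(\nabla f,\nabla f)$ in the limit. By Lemma B.2, their complement carries at least $\mathscr H_g(f)$. Hence
$$\liminf_j\mathscr H_{g_j,B_j}(f_j)\ge\mathscr H_{g,A+B}(f).$$
By density, the same holds for $f_j\in H^2$. Compactness and the min–max principle finish the proof of Lemma D.1. ∎

### D.4. Completing the proof of Theorem 3.1(ii)

*Finite sums.* Suppose $A=A_1+\dots+A_m$ with each $A_i$ simple. We claim that for every $n$ there is a smooth metric $g'$ with
$$|g'-g|\le\tfrac1n,\qquad Ric(g')\ge Ric(g)-A-\tfrac1ng,\qquad\lambda_k(g')\ge\lambda_k(g,A)-\tfrac1n\quad(k\le n).\tag{D.5}$$
We use induction on $m$, for all metrics $g$ at once. The case $m=0$ is trivial.

Apply Lemma D.1 to $A_1$, obtaining metrics $g_j$. Pull back $A_2,\dots,A_m$ by the positive symmetric bundle isometry $(TM,g_j)\to(TM,g)$. The resulting tensors are simple for $g_j$, and their sum $B_j$ converges uniformly to $A-A_1$. Fix $j$ large, and apply the induction hypothesis to $g_j$ and $B_j$, with a sufficiently large integer in place of $n$. This proves (D.5).

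*General tensors.* The vertices of the polytope $\{t\in[0,1]^d:\sum t_i=2\}$ have exactly two coordinates equal to one. So every matrix in the convex cone $\{A\ge0,\ 2A\le(\operatorname{tr}A)I\}$ is a nonnegative combination of orthogonal projections of rank two.

Let $A\in\mathscr A_\kappa$. Cover $M$ by balls of radius $1/n$ with bounded overlap, and trivialize $TM$ on each by radial parallel transport. Average $A$ on each ball, and glue the averages by a partition of unity. The resulting tensors $A_n$ are finite sums of simple tensors. They are uniformly bounded, converge to $A$ in $L^1$, and satisfy $A_n\le P+o(1)g$.

Let $g_n$ be given by (D.5) for $A_n$. Then $(M,g_n)$ is a $\kappa$-approximation. By Lemma B.3(i),
$$\liminf_n\lambda_k(g_n)\ge\lambda_k(g,A).$$

Let $A'$ be the defect of a subsequence, as provided by part (i). For smooth $f$, apply (2.1) to the functions $f^n$ of Lemma B.1. The Ricci bound in (D.5) gives
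$$\mathscr H_{g,A'}(f)=\lim_n\mathscr H_{g_n}(f^n)\le\int_M\Big((\Delta f)^2-(Ric-A)(\nabla f,\nabla f)\Big)=\mathscr H_{g,A}(f).$$
Together with (3.2), this shows that along the subsequence
$$\lambda_k(g,A)\le\liminf_n\lambda_k(g_n)\le\limsup_n\lambda_k(g_n)\le\lambda_k(g,A')\le\lambda_k(g,A).$$
So equality holds throughout, and $A'=A$ by Lemma B.3(ii). Every subsequence has a further subsequence to which this applies. Hence the whole sequence has defect $A$, and $\lambda_k(g_n)\to\lambda_k(g,A)$ for every $k$. ∎
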